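# A Short Proof of the Small Gain Theorem for Discrete-Time MJLSs with the Markov Chain on a Borel Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the small gain theorem of Xiao, Hou, Zhang and Deng for discrete-time Markov jump linear systems (MJLSs) whose chain evolves on a Borel space. The coefficients are essentially bounded, and the initial distribution and transition kernel have densities with respect to a σ-finite measure. The theorem states that a feedback loop of two internally stable systems is exponentially mean-square stable when the product of their gains is less than one. The proof multiplies a trajectory by an exponential weight and absorbs the single extra term that this creates. It needs no bounded real lemma, Riccati equation, Lyapunov function or operator inverse, and it gives an explicit decay rate. The known lower bound on the stability radius follows at once. The gridding criterion of the same authors also receives a short direct proof.

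**Key words:** Borel space; Exponential weighting; Markov jump linear systems; Small gain theorem; Stability radius.

## 1 Introduction

Markov jump linear systems (MJLSs) describe plants whose coefficients switch at random according to a Markov chain. For chains with finitely many states, the theory is presented in the monographs of Costa, Fragoso and Marques (2005) and Dragan, Morozan and Stoica (2010).

A basic question is how much uncertainty such a system can tolerate before it loses stability. The usual tool is a small gain theorem, whose input-output form is classical (see Zames, 1966; Desoer and Vidyasagar, 1975). Stochastic versions that conclude internal stability are available for state-dependent white noise (see Dragan, Halanay and Stoica, 1997) and for finite Markov chains (see Dragan et al., 2010; Aberkane and Dragan, 2015).

Some switching parameters, network delays among them, range over a continuum. This has led to the study of chains on a Borel space, with results on stability (Costa and Figueiredo, 2014), gridding (Wakaiki, Ogura and Hespanha, 2018) and the bounded real lemma, or BRL (Xiao, Hou and Zhang, 2024).

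The small gain theorem in this setting is Theorem 1 of Xiao, Hou, Zhang and Deng (2025a), and theirs is the only earlier proof known to us. It has two parts. One shows that the cascade of the two systems is stable, using a converse Lyapunov theorem from Xiao et al. (2024). The other shows that the realization of an inverse operator $(\mathfrak I-\mathfrak L)^{-1}$ is stable. That part builds on the BRL and on a theorem of Xiao et al. (2025b), and it follows the argument of Aberkane and Dragan (2015).

The present paper dispenses with both parts. Its contributions are the following.

- The small gain theorem is proved from the Markov property, a geometric series and the triangle inequality (Theorem 1). Only bounded coefficients and the existence of densities are assumed. The positivity conditions on the chain and the condition $C^\top D=0$, which are standing assumptions in Xiao et al. (2025a), are not used.
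- The lower bound on the stability radius is recovered without the BRL (Theorem 2).
- The sufficiency of the gridding criterion of Xiao et al. (2025a), under its bounds on the gridding error, is proved by evaluating a quadratic form at one vector (Theorem 3).

The ideas have deterministic origins. The principle that a bounded response to forcing implies exponential decay goes back to Perron (1930). It appears for feedback loops in Megretski and Rantzer (1997, Proposition 1) and for stability radii in Sasu and Sasu (2004). Exponential weighting is also a standard device (see Desoer and Vidyasagar, 1975; Boczar, Lessard, Packard and Recht, 2017; Khong, Su and Zhao, 2022). Our contribution is to show that these ideas suffice on a Borel space, where the chain enters the proof through one conditional expectation.

Section 2 fixes the model and states the only auxiliary result, which is proved in Appendix A. Section 3 proves the small gain theorem. Sections 4 and 5 treat the stability radius and the gridding criterion, and Section 6 concludes.

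## 2 Preliminary Results

### 2.1 Notations

Write $\mathbb N=\{0,1,2,\dots\}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and the Frobenius norm by $|\cdot|_F$. Let $\Theta$ be a Borel subset of a complete separable metric space, and let $\mu$ be a σ-finite Borel measure on $\Theta$. The space $\mathcal H_\infty^{n\times m}$ consists of the Borel maps $A:\Theta\to\mathbb R^{n\times m}$ for which $\|A\|_\infty:=\operatorname{ess\,sup}_\mu|A(\ell)|$ is finite. Using σ-finiteness, we fix a probability measure $\pi$ with an everywhere positive density with respect to $\mu$.

### 2.2 Model Description and Basic Definitions

Let $\{\vartheta(k),k\in\mathbb N\}$ be a time-homogeneous Markov chain on $\Theta$ with kernel $\mathbb G$, and put $\mathfrak F_k=\sigma(\vartheta(0),\dots,\vartheta(k))$. We study systems of the form

$$
\begin{cases}
x(k+1)=A(\vartheta(k))x(k)+B(\vartheta(k))v(k),\\
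z(k)=C(\vartheta(k))x(k)+D(\vartheta(k))v(k),
\end{cases}\tag{1}
$$

with a deterministic initial state $x(0)=x_0\in\mathbb R^n$. The next assumption is in force throughout.

**Assumption 1.** (i) The law of $\vartheta(0)$ and each measure $\mathbb G(\ell,\cdot)$, $\ell\in\Theta$, are absolutely continuous with respect to $\mu$.

(ii) All coefficient matrices are Borel, $\mu$-essentially bounded and of compatible sizes.

Initial laws satisfying (i) are called *admissible*. One may instead admit only those with a $\mu$-a.e. positive density, in line with Assumption 3 of Xiao et al. (2025a). All statements and proofs below hold under either convention.

By (i), the law of every $\vartheta(k)$ is absolutely continuous with respect to $\mu$. A bound that holds $\mu$-a.e. therefore holds almost surely (a.s.) along the chain.

**Definition 1.** The system $x(k+1)=A(\vartheta(k))x(k)$, written $(A|\mathbb G)$, is *exponentially mean-square stable* (EMSS) if there are $\beta>0$ and $\alpha\in(0,1)$ such that

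$$
\mathbf E|x(k)|^2\le\beta\alpha^k|x_0|^2\tag{2}
$$

for all $k$, all $x_0$ and all admissible initial laws. In that case (1) is called *internally stable*.

A *signal* is a sequence $v$ of square-integrable random vectors with $v(k)$ measurable with respect to $\mathfrak F_k$. For $T\in\mathbb N$, set

$$
\|v\|_T=\Big(\sum_{k=0}^T\mathbf E|v(k)|^2\Big)^{1/2},\qquad \|v\|_{l^2}=\sup_T\|v\|_T .
$$

The quantity $\|v\|_T$ is finite for every signal.

**Definition 2.** The *input-to-output operator* $\mathfrak L$ of (1) maps a signal $v$ to the output $z$ obtained from $x_0=0$. Its $H_\infty$ norm $\|\mathfrak L\|_\infty$ is the least $g$ such that $\|\mathfrak Lv\|_{l^2}\le g\|v\|_{l^2}$ for all admissible initial laws and all signals with $\|v\|_{l^2}<\infty$.

Replacing $v(k)$ by zero for $k>T$ does not change the output up to time $T$. Hence every signal satisfies

$$
\|\mathfrak Lv\|_T\le\|\mathfrak L\|_\infty\|v\|_T .\tag{3}
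$$

### 2.3 A Preliminary Robustness Result

We need one familiar fact: a stable system has a bounded response to additive forcing (compare Corollary 2 of Xiao et al., 2024). Appendix A proves it from the definitions.

**Proposition 1.** *Let $A\in\mathcal H_\infty^{n\times n}$, let $(A|\mathbb G)$ be EMSS with constants $\beta,\alpha$, and put $M=\sqrt{n\beta}/(1-\sqrt\alpha)\ge1$. For every admissible initial law and every signal $w$, the solution of*

$$
y(0)=w(0),\qquad y(k+1)=A(\vartheta(k))y(k)+w(k+1)
$$

*satisfies $\|y\|_T\le M\|w\|_T$ for all $T\in\mathbb N$.*

In particular, an internally stable system has a finite $H_\infty$ norm.

## 3 The Small Gain Theorem

In this section every coefficient is evaluated at $\vartheta(k)$, and this argument is omitted. Take two systems driven by the same chain,

$$
x_1(k+1)=A_1x_1(k)+B_1v_1(k),\qquad z_1(k)=C_1x_1(k),\tag{4}
$$

$$
x_2(k+1)=A_2x_2(k)+B_2v_2(k),\qquad z_2(k)=C_2x_2(k)+D_2v_2(k),\tag{5}
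$$

with input-to-output operators $\mathfrak L_1$ and $\mathfrak L_2$. When the loop is closed by $v_2=z_1$ and $v_1=z_2$, the joint state $\hat x=(x_1,x_2)$ obeys

$$
\hat x(k+1)=\begin{bmatrix}A_1+B_1D_2C_1&B_1C_2\\ B_2C_1&A_2\end{bmatrix}\hat x(k).\tag{6}
$$

**Theorem 1.** *Under Assumption 1, suppose that*

*(i) systems (4) and (5) are internally stable;*

*(ii) $\|\mathfrak L_1\|_\infty\|\mathfrak L_2\|_\infty<1$.*

*Then the interconnection (6) is EMSS.*

*Proof.* Write $\gamma_i=\|\mathfrak L_i\|_\infty$, $A=\operatorname{diag}\{A_1,A_2\}$, $B=\operatorname{diag}\{B_1,B_2\}$, $b=\|B\|_\infty$ and $c=\max_i\|C_i\|_\infty$. By (i), $(A|\mathbb G)$ is EMSS. Let $M$ be its constant from Proposition 1.

Fix an admissible initial law, an initial state $\hat x_0$, a horizon $T$ and a number $\lambda\in(0,1)$. Weight the closed-loop trajectory by setting

$$
\xi(k)=\lambda^{-k}\hat x(k),\qquad u_i(k)=\lambda^{-k}v_i(k),\qquad u=(u_1,u_2).
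$$

These are signals, because the coefficients are a.s. bounded. They satisfy $\lambda\xi(k+1)=A\xi(k)+Bu(k)$, that is,

$$
\xi(k+1)=A\xi(k)+Bu(k)+(1-\lambda)\xi(k+1).
$$

Regard the last term as a forcing. By linearity $\xi=s+y$, where

$$
\begin{aligned}
s(0)&=0, & s(k+1)&=As(k)+Bu(k),\\
y(0)&=\hat x_0, & y(k+1)&=Ay(k)+(1-\lambda)\xi(k+1).
\end{aligned}
$$

Proposition 1, applied to each recursion, gives

$$
\|s\|_T\le Mb\|u\|_T,\qquad \|y\|_T\le M\big(|\hat x_0|+(1-\lambda)\|\xi\|_T\big).\tag{7}
$$

The weight leaves the loop equations unchanged: $u_2=C_1\xi_1$ and $u_1=C_2\xi_2+D_2u_2$. Moreover, the block $s_i$ is the state of the $i$th system started at zero with input $u_i$. Therefore

$$
u_2=\mathfrak L_1u_1+C_1y_1,\qquad u_1=\mathfrak L_2u_2+C_2y_2.\tag{8}
$$

By (3),

$$
\|u_2\|_T\le\gamma_1\|u_1\|_T+c\|y\|_T,\qquad \|u_1\|_T\le\gamma_2\|u_2\|_T+c\|y\|_T .
$$

Substituting each inequality into the other and using (ii), we obtain

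$$
\|u\|_T\le\|u_1\|_T+\|u_2\|_T\le\kappa\|y\|_T,\qquad \kappa:=\frac{c(2+\gamma_1+\gamma_2)}{1-\gamma_1\gamma_2}.\tag{9}
$$

With $K:=M(1+Mb\kappa)\ge1$, the estimates (7) and (9) yield

$$
\|\xi\|_T\le(1+Mb\kappa)\|y\|_T\le K|\hat x_0|+K(1-\lambda)\|\xi\|_T .\tag{10}
$$

The constant $K$ does not depend on $\lambda$, $T$, $\hat x_0$ or the initial law. Choose $\lambda=1-\frac1{2K}$. Since $\|\xi\|_T$ is finite, (10) gives $\|\xi\|_T\le2K|\hat x_0|$. Keeping only the term $k=T$ of $\|\xi\|_T^2$, we conclude that

$$
\mathbf E|\hat x(T)|^2\le4K^2\Big(1-\frac1{2K}\Big)^{2T}|\hat x_0|^2,\qquad T\in\mathbb N.\tag{11}
$$

Thus (6) is EMSS. ∎

**Remark 1.** Two other natural routes to Theorem 1 each need a further theorem. Adding storage functions of the two systems requires the BRL to produce those functions. The classical loop estimate, which is the case $\lambda=1$ of (10), bounds only $\sum_k\mathbf E|\hat x(k)|^2$. It must then be followed by a Datko-type theorem that turns square summability into exponential decay. Carrying the term $(1-\lambda)\xi$ through the same estimate makes that step unnecessary.

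**Remark 2.** The proof also covers an output $z_1=C_1x_1+D_1v_1$ in (4), the extension noted in Remark 2 of Xiao et al. (2025a). Only well-posedness needs checking.

Apply (3) with $T=0$, initial law $\pi$ and $v(0)=\mathbf 1_\Lambda(\vartheta(0))e$, where $\Lambda$ is Borel and $e$ is a fixed vector. This gives

$$
\int_\Lambda|D_i(\ell)e|^2\,\pi(d\ell)\le\gamma_i^2|e|^2\pi(\Lambda).
$$

As $\Lambda$ is arbitrary, $|D_ie|\le\gamma_i|e|$ holds $\mu$-a.e. Letting $e$ range over the rational vectors shows that $\|D_i\|_\infty\le\gamma_i$. Hence $|(I-D_1D_2)^{-1}|\le(1-\gamma_1\gamma_2)^{-1}$ $\mu$-a.e., and the loop equations determine $(v_1,v_2)$ as an essentially bounded matrix times $\hat x$. The new term $D_1u_1$ is part of $\mathfrak L_1u_1$, so (7)–(11) are unchanged.

## 4 Stability Radii

We now apply Theorem 1 to the uncertain system

$$
x(k+1)=[A(\vartheta(k))+B(\vartheta(k))\Delta(\vartheta(k))C(\vartheta(k))]x(k),\tag{12}
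$$

where $B\in\mathcal H_\infty^{n\times r}$ and $C\in\mathcal H_\infty^{r\times n}$ are known and $\Delta\in\mathcal H_\infty^{r\times r}$ is not. Let $\mathfrak L_{D=0}$ be the input-to-output operator of (1) with $D=0$.

**Definition 3.** The *stability radius* $r(A;B,C|\mathbb G)$ is the infimum of $\|\Delta\|_\infty$ over those $\Delta$ for which (12) fails to be EMSS. We use the conventions $\inf\emptyset=1/0=\infty$.

The following bound is Theorem 2 of Xiao et al. (2025a).

**Theorem 2.** *Under Assumption 1, if $(A|\mathbb G)$ is EMSS, then $r(A;B,C|\mathbb G)\ge\|\mathfrak L_{D=0}\|_\infty^{-1}$.*

*Proof.* Take $(A_1,B_1,C_1)=(A,B,C)$ in (4). In (5), take $A_2,B_2,C_2$ equal to zero and $D_2=\Delta$. Then $\|\mathfrak L_2\|_\infty\le\|\Delta\|_\infty$, and the matrix in (6) is $\operatorname{diag}\{A+B\Delta C,0\}$. By Theorem 1, system (12) is EMSS whenever $\|\Delta\|_\infty\|\mathfrak L_{D=0}\|_\infty<1$. ∎

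**Remark 3.** Stability can fail when $\|\Delta\|_\infty=\|\mathfrak L_{D=0}\|_\infty^{-1}$. For the scalar data $A=0$ and $B=C=\Delta=1$, the operator $\mathfrak L_{D=0}$ is a unit delay of norm one, while (12) reads $x(k+1)=x(k)$.

## 5 Robust Stability

To make the bound of Section 4 computable, Xiao et al. (2025a) estimate $\|\mathfrak L_{D=0}\|_\infty$ through finitely many linear matrix inequalities (LMIs), obtained by gridding an interval. This section verifies their criterion directly, for any finite Borel partition $\Lambda_1,\dots,\Lambda_N$ of $\Theta$. It is independent of Sections 3 and 4. Put

$$
Q(\ell)=\begin{bmatrix}\sqrt{\mathbb G(\ell,\Lambda_1)}\,I&\cdots&\sqrt{\mathbb G(\ell,\Lambda_N)}\,I\end{bmatrix}\in\mathbb R^{n\times nN}.
$$

**Assumption 2.** For each $i$ and each $F\in\{A,B,C,Q\}$, a matrix $\bar F_i$ and a number $\sigma_{F,i}>0$ are given such that $|F(\ell)-\bar F_i|\le\sigma_{F,i}$ for $\mu$-almost all $\ell\in\Lambda_i$.

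Fix $\gamma>0$. The unknowns are $n\times n$ matrices $X_i$, symmetric matrices $P_i>0$ and scalars $\alpha_i,\beta_i,\rho_i>0$. With $\Upsilon=\operatorname{diag}\{P_1,\dots,P_N\}$, and with $*$ denoting blocks determined by symmetry, define

$$
\bar\Pi_i=\begin{bmatrix}
X_i+X_i^\top&0&X_i\bar A_i&X_i\bar B_i&\bar Q_i\Upsilon\\
*&I&\bar C_i&0&0\\
*&*&P_i&0&0\\
*&*&*&\gamma I&0\\
*&*&*&*&\Upsilon
\end{bmatrix},
$$

$$
R_i=\operatorname{diag}\Big\{\Big(\tfrac{2\sigma_{A,i}^2}{\alpha_i}+\tfrac{\sigma_{B,i}^2}{\beta_i}\Big)X_iX_i^\top+\rho_iI,\ \Big(\tfrac{2\sigma_{C,i}^2}{\alpha_i}+\rho_i\Big)I,\ \alpha_iI,\ \beta_iI,\ \tfrac{\sigma_{Q,i}^2}{\rho_i}\Upsilon^2\Big\}.
$$

The criterion is

$$
\bar\Pi_i-R_i>0,\qquad i=1,\dots,N.\tag{13}
$$

The LMIs of Xiao et al. (2025a) have $14\times14$ blocks, and their trailing $9\times9$ part is diagonal and positive definite. The Schur complement of that part is $\bar\Pi_i-R_i$, so those LMIs are equivalent to (13).

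**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that (13) is feasible. Then (12) is EMSS whenever $\|\Delta\|_\infty\le\gamma^{-1/2}$, and $\|\mathfrak L_{D=0}\|_\infty<\sqrt\gamma$.*

*Proof.* Choose $\varepsilon\in(0,\gamma)$ with $\bar\Pi_i-R_i\ge\varepsilon I$ for all $i$. Fix $\ell\in\Lambda_i$ at which the bounds of Assumption 2 hold. Let $\Pi(\ell)$ be $\bar\Pi_i$ with each $\bar F_i$ replaced by $F(\ell)$. For a block vector $\eta=(p,q,x,v,h)$,

$$
\begin{aligned}
|\eta^\top(\Pi(\ell)-\bar\Pi_i)\eta|
&\le2\sigma_{A,i}|X_i^\top p||x|+2\sigma_{C,i}|q||x|+2\sigma_{B,i}|X_i^\top p||v|+2\sigma_{Q,i}|\Upsilon h||p|\\
&\le\eta^\top R_i\eta .
\end{aligned}
$$

The second line applies $2ab\le a^2/t+tb^2$ to the four terms, with $b$ the last factor and $t=\alpha_i/2,\ \alpha_i/2,\ \beta_i,\ \rho_i$ respectively. Hence $\Pi(\ell)\ge\varepsilon I$.

Given $x$ and $v$, put $x^+=A(\ell)x+B(\ell)v$ and take

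$$
\eta=\big(-x^+,\ -C(\ell)x,\ x,\ v,\ Q(\ell)^\top x^+\big).
$$

This is the usual way to eliminate a slack variable (see de Oliveira and Skelton, 2001). The terms containing $X_i$ cancel, and $\eta^\top\Pi(\ell)\eta\ge\varepsilon|\eta|^2$ gives

$$
x^\top P_ix-(x^+)^\top Q(\ell)\Upsilon Q(\ell)^\top x^++\gamma|v|^2-|C(\ell)x|^2\ge\varepsilon(|x|^2+|v|^2).\tag{14}
$$

Set $P(\ell)=P_i$ on $\Lambda_i$, so that

$$
\mathbf E\{P(\vartheta(k+1))\mid\mathfrak F_k\}=\sum_{j=1}^N\mathbb G(\vartheta(k),\Lambda_j)P_j=Q(\vartheta(k))\Upsilon Q(\vartheta(k))^\top .
$$

Along (1) with $D=0$, let $V_k=\mathbf E\{x(k)^\top P(\vartheta(k))x(k)\}$. Since $x(k+1)$ is $\mathfrak F_k$-measurable, (14) implies

$$
V_{k+1}-V_k\le\mathbf E\{(\gamma-\varepsilon)|v(k)|^2-|z(k)|^2-\varepsilon|x(k)|^2\}.\tag{15}
$$

System (12) corresponds to $v=\Delta z$, and then $\gamma|v(k)|^2\le|z(k)|^2$ a.s. Choose $p_->0$ and $p_+>\varepsilon$ with $p_-I\le P_i\le p_+I$ for all $i$. By (15), $V_{k+1}\le(1-\varepsilon/p_+)V_k$, so (2) holds with $\beta=p_+/p_-$ and $\alpha=1-\varepsilon/p_+$.

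Finally, summing (15) for $x_0=0$ and an arbitrary input gives $\|\mathfrak L_{D=0}\|_\infty^2\le\gamma-\varepsilon$. ∎

## 6 Conclusions

Under Assumption 1, the small gain theorem for MJLSs on a Borel space has been obtained from one forced-response estimate and one weighted loop estimate. The argument supplies the decay bound (11) and the lower bound on the stability radius. The sufficiency of the gridding criterion has been checked separately, again without the BRL. The BRL itself and the analysis of the conservatism of gridding in Xiao et al. (2025a) are distinct results, which are neither used nor reproved here.

## Appendix A. Proof of Proposition 1

Let $\Phi_m(j)=A(\vartheta(j+m-1))\cdots A(\vartheta(j))$, with $\Phi_0(j)=I$. Let $f_m(\ell)$ be the expectation of $|\Phi_m(0)|_F^2$ for the chain started at $\ell$. This is a nonnegative Borel function. Put $c_m=n\beta\alpha^m$. Summing (2) over the standard basis vectors gives $\int f_m\,d\mu_0\le c_m$ for every admissible law $\mu_0$. In particular, $f_m$ is $\pi$-integrable.

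Let $\Lambda=\{f_m>c_m\}$. For $\delta>0$, the probability measure proportional to $(\mathbf 1_\Lambda+\delta)\pi$ is admissible, so

$$
\int(f_m-c_m)(\mathbf 1_\Lambda+\delta)\,d\pi\le0.
$$

Letting $\delta\downarrow0$ forces $\pi(\Lambda)=0$. Thus $f_m\le c_m$ $\mu$-a.e., and the Markov property gives

$$
\mathbf E\{|\Phi_m(j)|_F^2\mid\mathfrak F_j\}=f_m(\vartheta(j))\le c_m\quad\text{a.s.}
$$

As $w(j)$ is $\mathfrak F_j$-measurable, it follows that $\mathbf E|\Phi_m(j)w(j)|^2\le c_m\mathbf E|w(j)|^2$.

Define $y^{(m)}(k)=\Phi_m(k-m)w(k-m)$ for $k\ge m$, and $y^{(m)}(k)=0$ for $k<m$. The last estimate gives $\|y^{(m)}\|_T\le\sqrt{c_m}\,\|w\|_T$. Iterating the recursion shows that $y(k)=\sum_{m=0}^Ty^{(m)}(k)$ for $k\le T$. By the triangle inequality,

$$
\|y\|_T\le\sum_{m\ge0}\sqrt{n\beta\alpha^m}\;\|w\|_T=M\|w\|_T .\qquad∎
$$
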